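# SHARP WEIGHT-WIDTH TRADE-OFFS FOR SIGMOIDAL NEURAL NETWORKS AT EVERY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deshpande, Goyal & Karmalkar showed that a sigmoidal network with bounded weights needs width exponential in $N$ to approximate $\sin(\pi N\|\mathbf x\|^2)$ at depth 2, but only polynomial width at depth 3. We ask exactly how much width must be paid for keeping the weights small, and how this price changes with depth.

At depth 2 we give a formula for the limit of the best error at width $e^{\lambda N}$, for every $\lambda$. We also find the exact exponent by which the width of an arbitrary network must grow when its weight bound is lowered. At every larger depth we determine, up to factors polynomial in $\log N$ and the dimension, which widths and weight bounds suffice. When each weight is bounded by a constant, layers help only in pairs: the least width at depth $k$ is $N^{1/\lfloor (k-1)/2\rfloor}$. When each hidden weight vector has bounded Euclidean norm, it is $N^{4/(k-1)}$.

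## 1 INTRODUCTION

A neural network draws its expressive power from its depth, its width and the size of its weights. Universal approximation theorems, e.g., Cybenko (1989), put no limit on the last two. Depth separation theorems, e.g., Eldan & Shamir (2016), Telgarsky (2016) and Daniely (2017), compare the first two. This paper is about the rates at which all three can be exchanged.

Deshpande et al. (2018) study the function $G_N(\mathbf x)=\sin(\pi N\|\mathbf x\|^2)$ on the unit ball $\mathbb B^d$. They use the fact that a depth-2 sigmoidal network with width $n$ and weights at most $B$ is close to a polynomial of degree $O(B\log(nB))$; see Shalev-Shwartz et al. (2011) and Livni et al. (2014). For a broad class of input distributions, they conclude that approximating $G_N$ takes width exponential in $N/B$. At depth $k$ their degree bound is roughly $(nB)^k$, which rules out width much below $N^{1/k}/B$. At depth 3 they construct a network of polynomial width.

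None of these estimates comes with a matching bound in the other direction. To our knowledge, later work has not supplied one; we discuss it in Appendix E. So the trade-off between weight and width is known to exist, but its terms are not known. If the weights are halved, how much wider must the network become? How does the answer depend on the input distribution? Does every additional layer make small weights cheaper?

## 2 OUR RESULTS

At depth 2 we obtain exact exponents. Each radius $t$ has an explicit price $\lambda_B(t)$. A network of width $e^{\lambda N}$ can fit $G_N$ at all radii priced below $\lambda$, and at the remaining radii it cannot beat the zero function (Theorem 1). For general networks, lowering the weight bound from $B'$ to $B$ raises the width to an explicit power, in any dimension, and this power is optimal (Theorem 2). For large $B$, halving the weights squares the width.

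At larger depth, a two-term recurrence in the widths and weight bounds of the layers gives the largest attainable $N$ (Theorem 3). We also treat Euclidean bounds on the weight vectors (Theorem 4). For constant $B$, the least widths are as follows, up to factors polynomial in $d$ and $\log N$.

| depth | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| each weight bounded | $N$ | $N$ | $N^{1/2}$ | $N^{1/2}$ | $N^{1/3}$ |
| each weight vector bounded | $N^2$ | $N^{4/3}$ | $N$ | $N^{4/5}$ | $N^{2/3}$ |
| lower bound from degree $(nB)^k$ | $N^{1/3}$ | $N^{1/4}$ | $N^{1/5}$ | $N^{1/6}$ | $N^{1/7}$ |

The first row shows that the weakness found by Deshpande et al. at depth 2 returns at every even depth.

## 3 WEIGHT-WIDTH TRADE-OFFS FOR GENERAL INPUT DISTRIBUTIONS

Let $\sigma(t)=1/(1+e^{-t})$. A depth-$k$ network has $h=k-1$ hidden layers of widths $n_1,\dots,n_h$, followed by an affine output, which we call layer $k$. It has *weight bounds* $B_1,\dots,B_k\ge1$ if the weight vectors of layer 1 have Euclidean norm at most $B_1$, and every weight entering a layer $j\ge2$ has absolute value at most $B_j$. When all $B_j=B$ we say that it has weights at most $B$. Biases are unrestricted. The *error* of $F$ under a distribution $\mu$ is $\int(G_N-F)^2\,d\mu$. Throughout, $N\ge1$ and $\log$ has base 2.

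Define
$$J=\int_1^\infty\frac{du}{\sqrt{\cosh Bu-\cosh B}},\qquad \lambda_B(t)=2\pi J\,t\sqrt{\cosh B-\cosh Bt}\quad(0\le t\le1).$$

**Theorem 1.** *Fix $d$, $B$, $\lambda>0$ and a probability density $\mu$ on $\mathbb B^d$ that is bounded below by a positive constant. As $N\to\infty$, the infimum of the error over depth-2 networks with weights at most $B$ and width at most $e^{\lambda N}$ converges to*
$$\tfrac12\,\mu\{\mathbf x:\lambda_B(\|\mathbf x\|)>\lambda\}.$$

**Remark.** The least width for error $\delta\in(0,1/2)$ is therefore $e^{(\lambda+o(1))N}$, where $\lambda$ makes this expression equal to $\delta$. The function $\lambda_B$ is log-concave and vanishes at $0$ and $1$. So the center and the boundary of the ball are cheapest, and the expensive region is a shell between them. As $B\to\infty$, we have $B\lambda_B(t)\to2\pi^2t$ for $t<1$.

For the next result, put $\Phi(y)=\int_0^y(\cosh B-\cos Bv)^{-1/2}\,dv$.

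**Theorem 2.** *Fix $B<B'$ and $\delta,\epsilon\in(0,1)$, and let $\kappa=\Phi(\pi/B)/\Phi(\pi/B')$. Every depth-2 network of width $n$ and weights at most $B'$ is uniformly within $\delta$ on $\mathbb B^d$ of one with weights at most $B$ and width $O(n^{\kappa+\epsilon})$. The implied constant does not depend on $d$. No number smaller than $\kappa$ has this property for all $\epsilon$, even when $d=1$.*

The ratio of $\kappa$ to $B'/B$ tends to 1 as $B\to\infty$.

For deeper networks we need very little from the distribution. For $r,\gamma\in(0,1]$, call $\mu$ *$(r,\gamma)$-spread* if $\mu\ge\gamma\nu$, where $\nu$ is a mixture of uniform distributions on line segments in $\mathbb B^d$ of length at least $r$. The densities in Theorem 1 of Deshpande et al. (2018) are $(r,\alpha\gamma)$-spread in their notation, as one sees by slicing their set $C$ in any fixed direction.

Put $n_0=R_{-1}=R_0=1$ and
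$$R_j=\min\{\,n_jR_{j-1},\ B_j\,n_{j-1}R_{j-2}\,\},\qquad 1\le j\le h .$$

**Theorem 3.** *Let $A=2\max_jn_j\cdot\max_jB_j$. The following hold with an absolute constant $C$.*

*(a) If $\mu$ is $(r,\gamma)$-spread and a network with widths $n_j$ and weight bounds $B_j$ has error at most $\gamma/16$, then $N\le(k\log A)^{Ck}R_h/r^2$.*

*(b) If $k\ge3$ and $N\le R_h$, then for every distribution $\mu$ on $\mathbb B^d$ and every $\delta\in(0,1)$, error at most $\delta$ is attained with weight bounds $B_j$ and widths at most $n_j(dk\log(2N)/\delta)^C$.*

*In particular, if all widths are $n$ and all weight bounds are $B$, then*
$$R_h=n^{\lfloor(k-1)/2\rfloor}\min(n,B)^{\lfloor k/2\rfloor}.$$

The proof of Proposition 6 in Deshpande et al. (2018) uses a stronger restriction on the weights. Call a network *$B$-Euclidean* if every hidden neuron has a weight vector of Euclidean norm at most $B$, and every output weight has absolute value at most $B$. The two notions agree at depth 2. Under the stronger one, every layer helps.

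**Theorem 4.** *Fix $k\ge3$ and $B\ge1$. Let $\mu$ be $(r,\gamma)$-spread and $0<\delta\le\gamma/16$. The least width of a depth-$k$ $B$-Euclidean network with error at most $\delta$ equals $N^{4/(k-1)}$, up to a factor $(d\log(2N)/(r\delta))^{O(1)}$ in either direction.*

**Remark.** Theorem 1 is a limit in fixed dimension, while Theorems 2, 3 and 4 allow $d$ to grow. Our constructions may use biases larger than $B$.

The proofs have four ingredients: (i) Proposition 5 gives a coordinate in which polynomial approximation of a depth-2 network loses nothing in the exponent; (ii) Propositions 6 and 7 turn polynomials in this coordinate back into networks; (iii) Proposition 8 approximates deep networks by piecewise polynomials with few pieces; and (iv) Proposition 11 attains these piece counts by repeated reduction modulo 1.

## A PROOFS OF THEOREMS 1 AND 2

We use $\rho$, $\zeta$ and the coordinate $t(\theta)$ of Proposition 5. By that proposition,
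$$\Big|\frac{d}{d\theta}\,\pi Nt(\theta)^2\Big|=\frac N\rho\,\lambda_B(|t(\theta)|).\tag{1}$$
We also use two standard facts. The function $\sigma$ is bounded on every strip $|\operatorname{Im}z|\le\pi-\epsilon$. A $2\pi$-periodic function that is analytic and bounded by $V$ on $|\operatorname{Im}\theta|\le\rho'$ has $j$-th Fourier coefficient at most $Ve^{-\rho'|j|}$ in modulus.

### A.1 THE LOWER BOUND IN THEOREM 1

Let $F=F_N$ be any networks of the allowed kind. We may assume that their error is at most 1. Then $\int F^2d\mathbf x=O(1)$, and the output bias is $O(e^{\lambda N})$.

Let $U=\{\mathbf x:\lambda_B(\|\mathbf x\|)>\lambda\}$, an open set, and fix a real $\chi\in C_c^\infty(U)$. We claim that
$$\int FG_N\chi\,d\mathbf x\to0.\tag{2}$$
Choose $\lambda_1>\lambda$ such that $\lambda_B>\lambda_1$ on the support of $\chi$. Put $M=\lambda_1N/\rho$ and choose $\rho'\in(\rho\lambda/\lambda_1,\rho)$. For a unit vector $\mathbf v$, let
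$$H_{\mathbf v}(\theta)=F(t(\theta)\mathbf v)\,t(\theta)^{d-1}t'(\theta),\qquad g_{\mathbf v}(\theta)=\mathbf 1_{(0,\pi/2)}(\theta)\,\chi(t(\theta)\mathbf v)\sin(\pi Nt(\theta)^2).$$
In polar coordinates, the integral in (2) is $-\iint H_{\mathbf v}g_{\mathbf v}\,d\theta\,d\mathbf v$. The same change of variables gives $\int\|H_{\mathbf v}\|_2^2\,d\mathbf v=O(1)$.

On $|\operatorname{Im}\theta|\le\rho'$, the values $t(\theta)$ lie in a compact subset of the strip $|\operatorname{Im}z|<\pi/B$. So every neuron is $O(1)$ there, and $\hat H_{\mathbf v}(j)=O(e^{\lambda N-\rho'|j|})$.

For $|j|\le M$, equation (1) shows that the phases $\pm\pi Nt(\theta)^2-j\theta$ have derivative of modulus $\Omega(N)$ on the support of $g_{\mathbf v}$. Their second derivatives are $O(N)$. One integration by parts gives $\hat g_{\mathbf v}(j)=O(1/N)$, uniformly in these $j$ and in $\mathbf v$. For the other $j$ we use $\hat g_{\mathbf v}(j)=O(1)$. By Parseval's identity and Cauchy–Schwarz,
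$$\Big|\int H_{\mathbf v}g_{\mathbf v}\,d\theta\Big|=O\big(\|H_{\mathbf v}\|_2\sqrt M/N+e^{\lambda N-\rho'M}\big).$$
Integrating over $\mathbf v$ proves (2).

Pointwise we have $\mu\,(G_N-F)^2\ge2(G_N-F)G_N\chi-G_N^2\chi^2/\mu$. By the Riemann–Lebesgue lemma, $\int G_N^2f\to\frac12\int f$ for every integrable $f$. Hence the lower limit of the error is at least
$$\int\chi-\frac12\int\frac{\chi^2}{\mu}=\frac12\mu(U)-\frac12\int_U\frac{(\chi-\mu)^2}{\mu}.$$
The last integral can be made arbitrarily small, because $\mu\in L^2(U,d\mathbf x/\mu)$ and $C_c^\infty(U)$ is dense in that space. □

### A.2 THE UPPER BOUND IN THEOREM 1

Fix an even smooth $\chi:\mathbb R\to[0,1]$ with compact support in $\{t\in(-1,1):\lambda_B(|t|)<\lambda\}$. By continuity there are $0<B_0<B$ and $0<\lambda_1<\lambda$ with $\lambda_{B_0}<\lambda_1$ on this support. Here we take $\rho,\zeta,t(\theta)$ for $B_0$, and put $M=\lambda_1N/\rho$.

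The function $\chi(t(\theta))\sin(\pi Nt(\theta)^2)$ is smooth, even and $\pi$-periodic. For $|j|>M$, by (1), the phases $\pm\pi Nt(\theta)^2-j\theta$ have derivative of modulus $\Omega(|j|)$ on its support. Their second and third derivatives are $O(|j|)$. Two integrations by parts bound its $j$-th Fourier coefficient by $O(j^{-2})$.

Its Fourier sum over $|j|\le M$ is therefore uniformly within $O(1/N)$ of it. This sum is $p(\cos\theta)$ for an even real polynomial $p$. The function $f=p\circ\zeta$ is even, analytic and $O(Ne^{\lambda_1N})$ on $|\operatorname{Im}z|<\pi/B_0$, and
$$f(t)=\chi(t)\sin(\pi Nt^2)+O(1/N)\qquad(-1\le t\le1).$$

Next we write $f(\|\mathbf x\|)$ as an average of ridge functions. Regard $\mathbb R^d$ as a subspace of $\mathbb R^{2m+1}$ for a fixed $m$, and let $\mathbf v$ be uniform on the unit sphere there. Then
$$f(\|\mathbf x\|)=\mathbb E\,g(\langle\mathbf v,\mathbf x\rangle),\qquad\text{where } g=\prod_{l=0}^{m-1}\Big(1+\frac{z}{2l+1}\frac d{dz}\Big)f .$$
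For $f=z^{2j}$ this is the moment formula $\mathbb E\langle\mathbf v,\mathbf x\rangle^{2j}=\|\mathbf x\|^{2j}\prod_{l<m}\frac{2l+1}{2j+2l+1}$. It extends to all even smooth $f$ by polynomial approximation in $C^m[-1,1]$.

Cauchy's estimates give $g(z)=O(N(1+|z|)^me^{\lambda_1N})$ on $|\operatorname{Im}z|\le\pi/B$. Apply Proposition 6 to $g$ and discard the range $|c|>N^2$, at a uniform cost of $o(1)$. This writes $f(\|\mathbf x\|)$ as a constant plus a mixture of neurons with $\|\mathbf w\|\le B$ and total weight $N^{O(1)}e^{\lambda_1N}$.

Proposition 7 with $D=\lceil N^2\rceil$ reduces the mixture to $N^{O(1)}$ neurons, again at a cost of $o(1)$. Split each neuron into copies with output weights at most 1. For large $N$ the width is at most $e^{\lambda N}$, and the error tends to $\frac12\int(1-\chi(\|\mathbf x\|))^2d\mu$.

Finally, let $\chi$ increase to the indicator of its allowed set. The function $\lambda_B$ is analytic and nonconstant on $(0,1)$, so the set where $\lambda_B(\|\mathbf x\|)=\lambda$ is null. The theorem follows. □

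### A.3 PROOF OF THEOREM 2

We may assume $n\ge2$. Take $B_0$ slightly below $B$, and let $\rho,\zeta,t(\theta),\kappa_0$ be defined with $B_0$ in place of $B$. Let $\rho_1<\rho/\kappa_0$. By continuity we can arrange that $\rho/\rho_1<\kappa+\epsilon$.

Each given neuron is $g(\langle\mathbf v,\mathbf x\rangle)$, where $\|\mathbf v\|=1$ and $g(t)=\sigma(st+b)$ with $|s|\le B'$. By Proposition 5(b) and compactness, $|\operatorname{Im}t(\theta)|$ stays below a constant smaller than $\pi/B'$ on $|\operatorname{Im}\theta|\le\rho_1$. So the Fourier coefficients of $g(t(\theta))$ are $O(e^{-\rho_1|j|})$, uniformly in $s$ and $b$.

Truncating at $M=(\ln n)/\rho_1+O(1)$ gives a function $f=p\circ\zeta$ within $\delta/(2nB')$ of $g$ on $[-1,1]$. On the strip $|\operatorname{Im}z|<\pi/B_0$ it satisfies
$$f=O(e^{(\rho-\rho_1)M})=O(n^{\rho/\rho_1-1}).$$
Apply Proposition 6, truncated to $|c|=O(\log n)$, and then Proposition 7 in dimension one. We obtain $O(\log n)$ neurons of slope $B$ and total weight $O(n^{\rho/\rho_1-1}\log n)$ that approximate $f$ within $\delta/(2nB')$. Summing over the $n$ given neurons and splitting into copies gives width $O(n^{\rho/\rho_1}\log n)$.

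For optimality, take $\rho,t(\theta)$ for $B$ itself, and let $c_j=c_{-j}$ be the Fourier coefficients of $\sigma(B't(\theta))$. This function has a pole where $t(\theta)=i\pi/B'$, and there $|\operatorname{Im}\theta|=\rho/\kappa$. So for every $\rho_2>\rho/\kappa$ we have $|c_j|\ge e^{-\rho_2j}$ for infinitely many $j>0$.

For such a $j$, put $n=\lceil2e^{\rho_2j}\rceil$. Suppose that a network of width $\tilde n$ and weights at most $B$ is within $\delta$ of the width-$n$ network $n\sigma(B't)$. Comparing $j$-th coefficients gives $2\le\delta+O(\tilde ne^{-\rho'j})$ for any fixed $\rho'<\rho$. Thus $\tilde n=\Omega(n^{\rho'/\rho_2})$, and $\rho'/\rho_2$ can be taken arbitrarily close to $\kappa$. □

## B POLYNOMIAL APPROXIMATIONS TO AND FROM SIGMOIDAL NETWORKS

This section states our approximation tools. Their proofs are in Appendix D.

### B.1 DEPTH TWO

Chebyshev approximation substitutes $t=\cos\theta$ and uses analyticity in an ellipse. A neuron is analytic in a whole strip, and the following substitution uses all of it. The map is classical, and Hale & Trefethen (2008) use it in the same spirit for quadrature.

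**Proposition 5.** *For each $B>0$ there are $\rho>0$ and an odd conformal map $\zeta$ from the strip $|\operatorname{Im}z|<\pi/B$ onto the ellipse $\{\cos\theta:|\operatorname{Im}\theta|<\rho\}$, real on $\mathbb R$, with $\zeta(1)=1$. The function $t(\theta)=\zeta^{-1}(\cos\theta)$ has the following properties.*

*(a) For real $\theta$, we have $\rho\,|t'(\theta)|=J\sqrt{\cosh B-\cosh Bt(\theta)}$.*

*(b) For $0<y<\pi/B$, the least value of $|\operatorname{Im}\theta|$ subject to $|\operatorname{Im}t(\theta)|\ge y$ is $\rho\,\Phi(y)/\Phi(\pi/B)$. It is attained where $t(\theta)=iy$.*

Conversely, a function analytic in the strip is a mixture of neurons.

**Proposition 6.** *Let $g$ be analytic near the closed strip $|\operatorname{Im}z|\le\pi/B$, of polynomial growth in it, and real on $\mathbb R$. For real $t$,*
$$g(t)=g(0)+\frac B\pi\int_{\mathbb R}\big[\sigma(B(t-c))-\sigma(-Bc)\big]\operatorname{Im}g(c+i\pi/B)\,dc .$$
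*For $|t|\le1\le|c|$, the bracket is at most $e^{-B(|c|-1)}$ in absolute value.*

**Proposition 7.** *Let $f(\mathbf x)=\int\sigma(\langle\mathbf w,\mathbf x\rangle+b)\,d\nu(\mathbf w,b)$, where $\nu$ is a signed measure of total variation at most $W$, supported on $\|\mathbf w\|\le B$. For every integer $D\ge1$, the function $f$ is within $3W2^{-D}$ on $\mathbb B^d$ of a combination of at most $(\lceil2B\sqrt d\rceil(D+1))^d$ neurons from the support of $\nu$. The coefficients have absolute sum at most $W$, and are nonnegative if $\nu$ is.*

### B.2 LARGER DEPTH

For deep networks, a single polynomial is wasteful, so we use piecewise polynomials.

**Proposition 8.** *Let $\ell=\lceil k\log A\rceil+4$, with $A$ as in Theorem 3. On any line segment in $\mathbb B^d$, a depth-$k$ network is within $1/16$ of a piecewise polynomial of degree at most $\ell$ with $Q$ pieces, where*
$$Q\le(8\ell^4)^hR_h .$$
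*For a $B$-Euclidean network of width $n$, one can take $Q\le(12B\ell^2)^hn^{h/4}$.*

## C TRADE-OFFS AT DEPTH THREE AND MORE

### C.1 LOWER BOUNDS

Take a segment of length at least $r$. Write its points as $\mathbf u+t\mathbf v$ with $\mathbf u\perp\mathbf v$, $\|\mathbf v\|=1$ and $t\in I$. On it, $G_N=\sin(\pi N(t^2+c))$ for a constant $c$. Let $\tilde F$ be the approximation from Proposition 8.

The set $I\cap\{|t|\ge r/4\}$ has length at least $|I|/2$. It splits into $Z\le(\ell+1)Q+1$ intervals on each of which $\tilde F\ge0$ or $\tilde F\le0$. On such an interval, $(G_N-\tilde F)^2$ is at least the square of the negative or positive part of $G_N$.

That square is $\frac14+\Psi'(N(t^2+c))$ for a periodic function $\Psi$ with $|\Psi|\le1$. By integration by parts, the integral of the second term over the interval is at most $6/(Nr)$ in absolute value. So the mean of $(G_N-\tilde F)^2$ over $I$ is at least $\frac18-6Z/(Nr^2)$.

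If $Nr^2\ge432Z$, this mean is at least $1/9$. The root mean square of $G_N-F$ on the segment is then at least $1/3-1/16>1/4$. If this happens on every segment, the error under an $(r,\gamma)$-spread distribution exceeds $\gamma/16$.

Thus error at most $\gamma/16$ forces $Nr^2=O(\ell Q)$, with $Q$ either bound from Proposition 8. The first bound gives Theorem 3(a). The second gives the lower bound in Theorem 4, where we may assume $n\le N^2$ and hence $\ell=O(\log 2N)$. □

### C.2 REDUCTION MODULO 1

The *size* of an expression $c+\sum_ia_iy_i$ in neurons $y_i$ is the number of neurons plus $\sum_i|a_i|$. The *slope* of $\sigma(st+b)$ is $|s|$.

**Lemma 9.** *Let $0<\eta\le1/2$, $\alpha\ge1$ and $L=\log(\alpha/\eta)$. On $[-1,1]$, each of $t$ and $t^2$ is within $\eta$ of a depth-2 network of slope 1 and size $O(L^2)$. The network for $t$ is nondecreasing on $\mathbb R$. Also, $\sin\alpha t$ is within $\eta$ of a depth-2 network of size $O(\alpha L)$ with neurons $\sigma(\alpha(t-c))$, where $|c|=O(L)$.*

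*Proof.* Apply Proposition 6 with $B=1,1,\alpha$ respectively. The densities in $c$ are $1$, $2c$ and $(\alpha/\pi)\sinh(\pi)\cos\alpha c$. Truncate to $|c|\le1+O(L/B)$ and apply Proposition 7 with $D=O(L)$. □

**Lemma 10.** *Let $\varphi(t)$ be $t$ or $t^2$. Let $q>0$, $\epsilon,\eta\in(0,1/4)$ and $K=\epsilon^{-1}\ln(100/\eta)$. There is a random depth-2 network $\psi$ with slopes at most $\max(1,Kq)$ and size $O((q+1)\log^2((q+1)/\eta))$ such that $|\psi|\le6$ on $[-1,1]$ always. For each $t\in[-1,1]$, with probability at least $1-2\epsilon$, the value $\psi(t)$ is within $\eta$ of $q\varphi(t)$ modulo 1.*

*Proof.* Choose $\beta$ uniformly from $[0,1)$, and cut $[-1,1]$ at the points where $qt-\beta\in\mathbb Z$. There are at most $2q+1$ of them, and $q\varphi$ varies by at most 2 on each cell. Let $S$ equal, on each cell, the integer part of one value of $q\varphi$ there. Then $|q\varphi-S|\le3$, and the jumps of $S$ are at most 5 in absolute value.

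To obtain $\psi$ from $q\varphi-S$, approximate $q\varphi$ within $\eta/2$ by Lemma 9. Then replace the unit step at $qt=l+\beta$ by $\sigma(K(qt-l-\beta))$. The latter change is at most $5\sum_{l\in\mathbb Z}\sigma(-K|qt-l-\beta|)$.

Since $K>20$, this is always below $2.6$. It is at most $20e^{-K\epsilon}\le\eta/2$ when $qt-\beta$ is at distance at least $\epsilon$ from $\mathbb Z$, which has probability $1-2\epsilon$. □

**Proposition 11.** *Let $h\ge2$, and let $m_1,\dots,m_h\ge1$ be real numbers with product $N$. For every $\mu$ and $\delta\in(0,1)$ there is a network with $h$ hidden layers and error at most $\delta$ of the following form, where $P=(dh\log(2N)/\delta)^{O(1)}$.*

- *The weight vectors of layer 1 have norm at most $m_1$.*
- *Layer $j$ is used only through one affine combination $u_j$ of its neurons, of size at most $Pm_j$. The output is $u_h$.*
- *The neurons of a layer $j\ge2$ are $\sigma(su_{j-1}+b)$ with $|s|\le Pm_j$.*
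- *The neurons of layer $h$ are $\sigma(s(u_{h-1}-c))$ with $s\ge m_h$ and $|c|\le P$.*

*Proof.* Put $\epsilon=\delta/(40(d+h))$, $X=2^hN/\epsilon$, $\eta=X^{-4}$ and $a=6d$, and let $K$ be as in Lemma 10. Define
$$q_2=\lceil Km_2\rceil,\qquad q_j=\lceil m_j\rceil\ \ (j\ge3),\qquad q_1=\frac{N}{2q_2\cdots q_h}\le\frac{m_1}K .$$
Take independent networks from Lemma 10: $\psi_1$ with $(\varphi,q)=(t^2,q_1)$, and $\psi_j$ with $(\varphi,q)=(t,aq_j)$ for $1<j<h$. Let $\psi_h$ approximate $\sin(2\pi aq_ht)$ within $\eta$, as in Lemma 9. Set
$$u_1=\sum_{i=1}^d\psi_1(x_i),\qquad u_j=\psi_j(u_{j-1}/a)\quad(2\le j\le h).$$
All arguments lie in $[-1,1]$, and the four listed properties follow from the two lemmas.

Fix $\mathbf x$. With probability at least $1-\delta/20$, all uses of Lemma 10 succeed. Since $q_2,\dots,q_h$ are integers, induction then shows that for $j<h$, the value $u_j$ is within $(d+j)q_2\cdots q_j\eta$ of $q_1\cdots q_j\|\mathbf x\|^2$ modulo 1. We have $q_2\cdots q_h\le2^hKN\le X^2$ and $d+h\le\delta X/40$. Therefore
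$$|u_h-G_N(\mathbf x)|\le\eta+2\pi(d+h)X^2\eta\le\delta/2 .$$
In every case $|u_h-G_N(\mathbf x)|\le3$. So the expected error under $\mu$ is at most $\delta^2/4+9\delta/20<\delta$, and some outcome has error at most $\delta$. □

### C.3 UPPER BOUNDS

It remains to make the weights small. We do so by splitting neurons into identical copies that share the outgoing weights equally.

*Proof of Theorem 3(b).* Let $m_j=R_j/R_{j-1}$, so that $m_0=1$ and $m_j=\min\{n_j,B_jn_{j-1}/m_{j-1}\}$. Then
$$1\le m_j\le n_j,\qquad m_1\le B_1,\qquad m_jm_{j+1}\le n_jB_{j+1}.$$
Decrease the $m_j$, keeping them at least 1, until their product is $N$. Apply Proposition 11.

For $j<h$, split a neuron that has coefficient $a$ in $u_j$ into $\lceil|a|Pm_{j+1}/B_{j+1}\rceil$ copies. The weights entering layer $j+1$ are now at most $B_{j+1}$. The width of layer $j$ is at most
$$Pm_j+P^2m_jm_{j+1}/B_{j+1}\le2P^2n_j.$$
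In layer $h$ use $\lceil|a|\rceil$ copies, which gives width at most $Pn_h$. □

*Proof of the upper bound in Theorem 4.* Suppose that a combination of size at most $W$ is read with slopes at most $s$. Split a neuron with coefficient $a$ into $\lceil|a|s^2W\rceil$ copies. A reading neuron then has weights at most $1/(sW)$ with absolute sum at most $sW$, so its weight vector has Euclidean norm at most 1. The number of neurons used is at most
$$W+s^2W^2.\tag{3}$$

Let $m=N^{1/h}$, so that we aim for width $P^{O(1)}m^4$. If $h$ is even, apply Proposition 11 with the sequence $(1,m^2,\dots,1,m^2)$ and use (3).

If $h$ is odd, apply Proposition 11 with $h-1$ hidden layers, error $\delta/4$ and the sequence $(1,m^2,\dots,1,m^2,1,m^3)$. For $h=3$ this sequence is $(1,m^3)$. We may assume $P\ge100/\delta$. Write $u=u_{h-2}$. The last layer has size at most $Pm^3$, and its neurons are $\sigma(s(u-c))$ with $m^3\le s\le Pm^3$ and $|c|\le P$. We insert a layer before it that magnifies $u$ locally.

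Let $\iota$ be the nondecreasing network for $t$ from Lemma 9, with accuracy $(Pm)^{-4}$. For each integer $l$ with $|l|\le Pm^2+1$, the new layer computes
$$v_l=P\,\iota\big((m^2u-l)/P\big).$$
With $l$ an integer nearest to $m^2c$, replace $\sigma(s(u-c))$ by
$$\sigma\big(sm^{-2}(v_l+l-m^2c)\big).$$
If $|m^2u-l|\le P$, the argument changes by at most $P^{-2}m^{-3}$. Otherwise, by monotonicity of $\iota$, the old and new arguments have the same sign and modulus at least $mP/2$. In both cases the neuron changes by at most $P^{-2}m^{-3}$. So the output changes by at most $1/P$, and the error stays below $\delta$.

Now apply (3). The combination $u$ has size at most $P$ and is read with slopes at most $m^2$. Each of the $O(Pm^2)$ combinations $v_l$ has size $P^{O(1)}$ and is read with slopes at most $Pm$, and each reading neuron reads only one of them. So these two layers have width $P^{O(1)}m^4$, as do the earlier ones.

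For either parity, splitting the last hidden layer so that the output weights are at most 1 needs at most $Pm^3$ neurons. □

## D PROOFS OF THE APPROXIMATION RESULTS

**Proof of Proposition 5.** On the half-strip $0<\operatorname{Im}z<\pi/B$, the function $\cosh B-\cosh Bz$ avoids $(-\infty,0]$. Using the principal square root, define
$$\theta(z)=c\int_z^1\frac{du}{\sqrt{\cosh B-\cosh Bu}},$$
where $c>0$ is chosen so that $\theta(-1)=\pi$. The substitution $w=e^{Bu}$ maps the half-strip to the upper half-plane. It turns the integrand into a constant multiple of $dw/\sqrt{w(e^B-w)(w-e^{-B})}$.

By the Schwarz–Christoffel formula, $\theta$ maps the half-strip conformally onto a rectangle, whose corners are the images of $-\infty,-1,1,+\infty$. This rectangle is $\{0<\operatorname{Re}\theta<\pi,\ -\rho<\operatorname{Im}\theta<0\}$ with $\rho=cJ$. Hence $\zeta=\cos\theta$ maps the half-strip onto the upper half of the ellipse, and extends by reflection. It is odd because $\theta(-t)=\pi-\theta(t)$ on $[-1,1]$. Differentiating $\theta$ gives (a).

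For (b), we have $-\operatorname{Im}\theta(iy)=c\,\Phi(y)$, which increases to $\rho$ as $y\to\pi/B$. The function $-\operatorname{Im}\theta(x+iy)$ is even in $x$, and its $x$-derivative is $c\operatorname{Im}\big[(\cosh B-\cosh Bz)^{-1/2}\big]$. This is positive for $x>0$, since $\operatorname{Im}\cosh Bz=\sinh Bx\,\sin By>0$. □

**Proof of Proposition 6.** Integrate $g(z)/(4\sinh^2(B(z-t)/2))$ around the strip. The only pole is $z=t$, with residue $g'(t)/B^2$. At $z=c\pm i\pi/B$, the factor multiplying $g$ equals $-\sigma'(B(t-c))$. Therefore
$$g'(t)=\frac{B^2}\pi\int_{\mathbb R}\sigma'(B(t-c))\operatorname{Im}g(c+i\pi/B)\,dc.$$
Integrate from $0$ to $t$. The bound on the bracket follows from $\sigma(-s)=1-\sigma(s)\le e^{-s}$. □

**Proof of Proposition 7.** The neurons form a totally bounded family in $C(\mathbb B^d)$. So, at a cost of $W2^{-D}$, we may assume that $\nu$ has finite support.

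Partition $[-1,1]^d$ into $\lceil2B\sqrt d\rceil^d$ cubes of diameter at most $1/B$. Since $|\sigma|\le1$ on $|\operatorname{Im}z|\le\pi/2$, on each cube every neuron is within $2^{-D}$ of its degree-$D$ Taylor polynomial at the center. These piecewise polynomials lie in a space whose dimension is at most the number in the statement.

Carathéodory's argument reduces their combination to that many terms, keeping the signs and not increasing the absolute sum of the coefficients. Passing to the polynomials and back costs at most $2W2^{-D}$. □

The last proof needs one lemma.

**Lemma 12.** *Let $p$ be a real polynomial of degree at most $\ell$ that varies by at most 1 on an interval $I$. Cut $I$ into $2\ell^2$ equal parts. On each part, $\sigma\circ p$ is within $2^{-\ell}$ of a polynomial of degree at most $\ell$.*

*Proof.* Let $s=|I|/(2\ell^2)$. Repeated use of Markov's inequality gives $|p^{(i)}|\le\frac12s^{-i}$ on $I$ for $i\ge1$. On the complex disc of radius $s$ about the midpoint of a part, we get $|\operatorname{Im}p|\le(e-1)/2<\pi/2$, and hence $|\sigma\circ p|\le1$. The Taylor remainder on the part is at most $\sum_{i>\ell}2^{-i}$. □

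**Proof of Proposition 8.** Parametrize the segment by arc length. All polynomials below have degree at most $\ell$. Let $\epsilon_j=A^j2^{-\ell}$, so that $\epsilon_k\le1/16$. Let $Q_j$ be the least number of intervals in a partition on each part of which every neuron of layer $j$ is within $\epsilon_j$ of a polynomial. Put $Q_0=1$.

Replacing the neurons of layer $j-1$ by such polynomials changes any input of layer $j$ by at most $\epsilon_j/2$. Also $\epsilon_j/2+2^{-\ell}\le\epsilon_j$, so we can afford one use of Lemma 12 per layer. We may take $Q=Q_h$, and we bound $Q_j$ in two ways.

*One neuron at a time.* Fix a neuron of layer $j$. On each of $Q_{j-1}$ intervals, its input is approximated by a polynomial $p$. If $p$ is not constant, cut wherever it takes an integer value in $[-\ell,\ell]$. This gives at most $4\ell^2$ subintervals. On each of them, either Lemma 12 applies, or $|p|\ge\ell$ and $\sigma\circ p$ is within $2^{-\ell}$ of a constant. So this neuron alone needs at most $8\ell^4Q_{j-1}$ pieces. Overlaying the partitions gives
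$$Q_j\le8\ell^4\,n_jQ_{j-1}.\tag{4}$$

*A whole layer at once.* Let $j\ge2$, and let $\tilde y_i$ be the individual approximations just constructed for layer $j-1$. They have at most $T=8\ell^4n_{j-1}Q_{j-2}$ pieces in all. Each takes values in $[-1,2]$, so it has total variation at most $3\ell$ on each of its pieces. Hence $\sum_i\int|\tilde y_i'|\le3\ell T$.

Overlay their partitions, and make at most $3\ell TB_j$ further cuts so that $\sum_i\int|\tilde y_i'|\le1/B_j$ on every interval. On each of these at most $4\ell TB_j$ intervals, every combination $b+\sum_iw_i\tilde y_i$ with $|w_i|\le B_j$ is a polynomial that varies by at most 1. The subdivision in Lemma 12 does not depend on the polynomial. Therefore
$$Q_j\le64\ell^7\,B_j\,n_{j-1}Q_{j-2}.\tag{5}$$
For $j=1$, cutting the segment into $\lceil2B_1\rceil$ equal intervals gives $Q_1\le6\ell^2B_1$ in the same way. By induction, (4) and (5) give $Q_j\le(8\ell^4)^jR_j$.

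*Euclidean networks.* Let $\|f\|_*=\sup|f'|+\int|f''|$ on the segment. For a neuron $y=\sigma(f)$, integration by parts gives
$$\int\sigma'(f)f'^2=\big[\sigma(f)f'\big]-\int\sigma(f)f''\le2\|f\|_* .$$
Since $|\sigma''|\le\sigma'\le1/4$, it follows that $\|y\|_*\le3\|f\|_*$ and $\int y'^2\le\|f\|_*/2$.

In layer 1 we have $\|f\|_*\le B$, and later weight vectors have $\ell_1$-norm at most $B\sqrt n$. So the inputs of layer $j$ satisfy $\|f\|_*\le B(3B\sqrt n)^{j-1}$. By Cauchy–Schwarz, the curve in $\mathbb R^n$ traced by layer $j$ has length
$$\Lambda_j\le\Big(2\sum_i\int y_i'^2\Big)^{1/2}\le(3B)^{j/2}n^{(j+1)/4}.$$

Refine the partition defining $Q_j$ by at most $2B\Lambda_j$ cuts, so that this curve has length at most $1/(2B)$ on each interval. There every input of the next hidden layer varies by at most $1/2$, and its polynomial approximation varies by at most 1. Lemma 12 gives
$$Q_{j+1}\le2\ell^2(Q_j+2B\Lambda_j),$$
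and induction gives $Q_j\le(12B\ell^2)^jn^{j/4}$. □

## E OTHER RELATED WORK

Counting polynomial pieces as in (4), and producing oscillations by composition, follow Telgarsky (2016). That count alone gives $n^{k-1}$ pieces and, apart from logarithms, does not see the weights. The dependence on the weights, and the pairing of layers, come from (5). Li et al. (2026b) use piecewise Taylor approximation of the sigmoid to prove Boolean circuit lower bounds. Copying neurons to amplify a signal is a standard device; Grohs & Trödler (2026) use it for tanh networks.

The Euclidean part of Proposition 8 combines two known viewpoints. Raghu et al. (2017) measure expressive power by the length of the curve traced by a layer, for random weights. Nakhleh & Nowak (2026) use second-order variation along lines to show that deep ReLU networks of bounded norm cannot oscillate rapidly.

Attali (2026) compares coefficient-constrained shallow analytic networks with polynomials through Bernstein ellipses. Theorems 1 and 2 need the full strip to obtain matching exponents. Li et al. (2026a) prove sharp trade-offs between width and parameter magnitude for the worst case over a Hölder class, with upper bounds for a specially designed activation.

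Safran et al. (2024) and Bortolotto et al. (2026) give separations that are exponential in the dimension, for Lipschitz targets and for Gaussian inputs respectively. Those results concern the dependence on $d$. Ours concern the dependence on $N$, $B$ and $k$, and Theorems 3 and 4 leave the polynomial factor in $d$ undetermined.
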